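# The Price of Effective Bayesian Compression at Nonrandom Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an effectively identifiable model, a recursive prior compresses optimally only at the parameters that are Martin-Löf random for it. We determine what effective Bayesian compression can achieve at all parameters at once. Against prefix codes, one enumerable prior is almost surely optimal up to a constant at every parameter of any effectively separable model. Against the universal semimeasure, a loss is unavoidable. For exponential families, its worst-case almost sure rate is exactly $\log\log n$ if the prior is sampled by a machine, and exactly $\frac12\log\log n$ if the prior is arbitrary and only the code is effective. As a by-product, independent coin flips can make a priori complexity subadditive by $\frac12\log n$, and asymptotically by no more.

## 1 Introduction

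Building on Vovk and V'yugin [2] and Takahashi [3], Dębowski [1] proved a dichotomy for recursive, effectively identifiable Bayesian models. The mixture $\int P_\theta\,dQ(\theta)$ compresses $P_\theta$-typical data optimally if and only if $\theta$ is Martin-Löf random for $Q$. To reach other parameters, he proposed mixing in priors for which those parameters are random.

We ask how far this program can go. *Can an effective Bayesian compressor be optimal at every parameter?*

Optimality can be measured against the prefix complexity $K(x^n)$, or against the code length $-\log M(x^n)$ of the universal enumerable semimeasure. For recursive mixtures the two notions coincide. We show that for enumerable mixtures they lead to opposite answers.

For prefix complexity the answer is yes, without any assumption of identifiability or smoothness (Theorem 1). For $M$ the answer is no, already in the Bernoulli model. Our main result, Theorem 2, gives the last two lines of the following table for exponential families. The entries are the best attainable almost sure upper rates of the loss at the worst parameter.

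| Bayesian compressor | Loss against $M$ |
|---|---|
| arbitrary prior, no effectivity | $O(1)$ |
| arbitrary prior, effective code | $(\frac12+o(1))\log\log n$ |
| prior sampled by a machine | $(1+o(1))\log\log n$ |

The first line is an adaptation of Levin's neutral measure [5]. Neutral measures are known to be noneffective in several senses [6,7]. This does not settle our question, because a code uses only the mixture, and only on typical data.

Earlier bounds are of a different kind. Those of [4] hold for almost all parameters. Ryabko [8] matches any predictor at all parameters within $8\log n+O(\log\log n)$ in expectation, with no requirement of effectivity. Chain rule estimates such as [1, Theorem 1] have an error of order $\log m$ for $m$ digits of the parameter, which is the order of the effect studied here.

Our upper bounds use greedy covering, as do [8] and, with logarithmic precision, Vereshchagin and Vitányi [9]. The constant $\frac12$ comes from an additional second moment argument. Our lower bounds use games on trees, in the tradition of Gács [10] and Day [11]. From Andreev and Kumok [12] we borrow the idea of placing a stake at a node and playing scaled copies of a strategy below it.

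Section 2 treats arbitrary models. Section 3 contains two combinatorial bounds, which are applied to exponential families in Section 4 and to a nonparametric model in Section 5.

The alphabet $\mathbb X$ is finite, $\log$ is binary, and $x^n$ is the prefix of length $n$ of a sequence $\boldsymbol x$. A semimeasure is a function $U:\mathbb X^*\to[0,1]$ with $\sum_aU(xa)\le U(x)$. A function is enumerable if it is a nondecreasing limit of recursive rational approximations. For $K$ and $M$ see [13]. For a measure $R$ and a set of strings $F$, we write $R(F)$ for the measure of the sequences with a prefix in $F$. The total mass of a measure $w$ is $|w|$.

**Definition 1.** *A model is a family $(P_\theta)_{\theta\in\Theta}$ of probability measures on $\mathbb X^{\mathbb N}$. For a finite measure $V$ on $\Theta$, put $Y_V:=\int P_\theta\,dV(\theta)$. The model is effectively separable if there are parameters $\theta_1,\theta_2,\dots$ such that $P_{\theta_i}(x)$ is recursive in $(i,x)$ and every $P_\theta$ lies in the pointwise closure of the $P_{\theta_i}$. Its universal mixture is*
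$$Y_*:=\sum_i2^{-K(i)}P_{\theta_i}.$$

**Definition 2.** *Let $\Theta$ be $\mathbb R^d$ or $\{0,1\}^{\mathbb N}$, and let $P_\theta(x)$ be recursive.*

*(i) An effective Bayesian compressor is an enumerable semimeasure $B$ such that $B\le Y_V$ for some probability measure $V$. Its loss is $L_B(x):=\log[M(x)/B(x)]$.*

*(ii) Let a probabilistic machine print a finite or infinite decreasing sequence of nonempty subsets of $\Theta$, each a finite union of compact rational boxes or of cylinders. Let $Z$ be their intersection. The function*
$$B(x):=\mathbf E\min_{\theta\in Z}P_\theta(x),$$
*where runs that print nothing contribute zero, is called a sampled compressor.*

In (i), the prior may be arbitrarily noncomputable. It merely certifies that the code lengths are attainable by a Bayesian. Sampled compressors satisfy (i), as we see by taking the law of the lexicographically least point of $Z$. They include $Y_*$, the mixtures under recursive priors on digit sequences, and the mixture under the universal semimeasure on the digits of the parameter.

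## 2 Bounds for Arbitrary Models

The first lemma turns enumerable requests into lower bounds on $M$. For $u:\mathbb X^*\to[0,\infty)$, let $\hat u(x)$ be the supremum of $\sum_{y\in F}u(y)$ over finite prefix-free sets $F$ of extensions of $x$. A string counts as its own extension.

**Lemma 1.** *If $u$ is enumerable and $u\le R$ for a measure $R$ with $|R|\le1$, then $\hat u$ is an enumerable semimeasure and $u\le\hat u\le R$. For a uniformly enumerable family $(u_e)$ there is a constant $C$ such that $u_e\le C2^{K(e)}M$ whenever $u_e$ is dominated by such a measure.*

*Proof.* The first claim follows from the definition of $\hat u$. For the second, enumerate $u_e$ by finitely supported rational functions, and freeze the enumeration before $\hat u_e$ would exceed 1. Then $\sum_e2^{-K(e)}\hat u_e$ is an enumerable semimeasure. A dominated $u_e$ is never frozen. $\square$

The next lemma is a version of Levin's argument [5].

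**Lemma 2.** *Let $\Gamma$ be a compact metric space. Let $R_\theta$, $\theta\in\Gamma$, be measures with $|R_\theta|\le1$ and $R_\theta(x)$ continuous in $\theta$. For each $t>0$ there is a probability measure $V$ such that $R_V:=\int R_\theta\,dV(\theta)$ satisfies*
$$R_\theta\{\boldsymbol x:\exists n\ M(x^n)>tR_V(x^n)\}\le1/t\qquad\text{for all }\theta\in\Gamma.$$

*Proof.* Call this event $E_V$ and put $\phi(V',V):=R_{V'}(E_V)$. The function $\phi$ is affine in $V'$ and, by Fatou's lemma, weakly lower semicontinuous in $V$. Summing over the minimal strings that witness $E_V$ gives $\phi(V,V)\le1/t$. Ky Fan's inequality [14] states that for a function on a compact convex set, concave in the first argument and lower semicontinuous in the second, some $V$ satisfies $\sup_{V'}\phi(V',V)\le\sup_{V'}\phi(V',V')$. $\square$

Mix these priors over $t\in\mathbb N$ and over countably many compact sets covering $\Theta$. The resulting $V$ has $\sup_nM(x^n)/Y_V(x^n)<\infty$ almost surely at every parameter. This is the first line of the table.

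For prefix complexity, the same conclusion can be reached effectively.

**Theorem 1.** *For every effectively separable model there is a constant $A$ such that, for all $\theta\in\Theta$ and integers $c\ge1$,*
$$P_\theta\{\boldsymbol x:\exists n\ -\log Y_*(x^n)>K(x^n)+c+2\log c+A\}\le2^{-c}.$$
*In particular, $\sup_n2^{-K(x^n)}/Y_*(x^n)<\infty$ holds $P_\theta$-almost surely for every $\theta$.*

*Proof.* Put $m(x):=2^{-K(x)}$, with rational approximations $m_s\uparrow m$. Fix $c$. Starting from zero, we enumerate weights $w_c(i)$ and write $Y:=\sum_iw_c(i)P_{\theta_i}$.

Visit infinitely often each triple $(i,s,F)$, where $F$ is a finite prefix-free set. At each visit test, with precision increasing in time, whether
$$P_{\theta_i}(F)>2^{-c}\quad\text{and}\quad Y(x)<m_s(x)/2\ \text{ for all }x\in F. \tag{1}$$
If (1) is confirmed, add $\delta:=\min_{x\in F}m_s(x)/2$ to $w_c(i)$. Afterwards $Y\le m$ still holds on $F$. Hence $\sum_x\min\{Y(x),m(x)\}$ has grown by at least $2^{-c}\delta$. This sum never exceeds 1, so $|w_c|\le2^c$.

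No triple satisfies (1) for the limiting $Y$, since it would have received the same positive increment infinitely often. Consequently, for every $\theta$,
$$P_\theta\{\boldsymbol x:\exists n\ m(x^n)>2Y(x^n)\}\le2^{-c}.$$
Indeed, a violation would be witnessed by a finite $F$ and a stage $s$, and would persist for some $\theta_i$ in place of $\theta$.

Finally, $\sum_cc^{-2}2^{-c}w_c(i)$ is enumerable and summable in $i$, so it is $O(2^{-K(i)})$. Thus $Y=O(c^22^cY_*)$. $\square$

So the 'only if' half of the dichotomy in [1] disappears when the prior is merely enumerable.

## 3 Building a Prior On-Line

The last proof used $\sum_xm(x)\le1$. In contrast, $M$ reuses its mass at all lengths. The two propositions of this section show that following it through $N$ stages of learning costs a factor of about $\sqrt N$ in prior mass.

**Definition 3.** *An $(N,J)$-cell system, where $J\le N^2$, consists of a finite parameter set $\Gamma$, measures $R_\theta\le P_\theta$ for $\theta\in\Gamma$, and finitely many disjoint finite sets of strings, called cells. Each cell $v$ has a reference measure $P_v\in\{P_\theta:\theta\in\Gamma\}$, positive on $v$. We require the following for all $\theta\in\Gamma$.*

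*(i) $|R_\theta|\ge1-1/N$.*

*(ii) $R_\theta$ charges at most $J$ cells.*

*(iii) If $R_\theta$ charges $v$, there is a number $\kappa=\kappa(\theta,v)\le2$ with $\kappa P_v\le P_\theta\le2\kappa P_v$ on $v$.*

*The numbers $\kappa$ and the values of the measures, up to the greatest length occurring in the cells, are given as rationals.*

**Proposition 1.** *Let $N$ be large, let $f\le N/2$ be a positive integer, and put $\epsilon:=(\log N)^{-2}$. Uniformly in $f$ and an $(N,J)$-cell system with $N$ a power of two, one can enumerate a function $B$, supported on the cells, and weights $w$ on $\Gamma$ such that:*

*(i) For every $\theta\in\Gamma$, the strings in cells with $M(x)>B(x)$ have $R_\theta$-measure at most $\epsilon$.*

*(ii) $B\le Y_w+8fY_V$ for some probability measure $V$. If $f=1$, then $B\le Y_w$.*

*(iii) $|w|\le2+O(J\log^5N/f)$.*

*Proof.* Discard the cells that no $R_\theta$ charges, and set $\kappa(\theta,v):=0$ when $R_\theta$ does not charge $v$. For weights $w$, write $w[v]:=\sum_\theta w(\theta)\kappa(\theta,v)$. Then
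$$R_w/2\le w[v]P_v\le Y_w\ \text{ on }v,\qquad\sum_vw[v]\le2J|w|. \tag{2}$$

*Quantiles.* Let $M_s\uparrow M$ be rational approximations. At stage $s$, let $q_v$ be the least $a\ge0$ such that
$$P_v\big(\{x\in v:M_s(x)>aP_v(x)\}\big)\le1/f.$$
These numbers are nondecreasing in $s$, and they vanish if $f=1$.

Take $V$ from Lemma 2 with $t=2f$. By (2), a string $x\in v$ with $M(x)>4fV[v]P_v(x)$ has $M(x)>2fR_V(x)$. Such strings have $P_v$-measure at most $1/(2f)+1/N\le1/f$. Hence, at all stages,
$$q_v\le4fV[v]. \tag{3}$$
The construction will not need to know $V$.

*Construction.* Put $\delta:=1/|\Gamma|$ and start with $w\equiv\delta$. Maintain
$$\beta_v:=2q_v+w[v],\qquad B(x):=\beta_vP_v(x)\quad(x\in v).$$
At stage $s$, let $F$ be the set of minimal strings among those in cells with $M_s(x)>B(x)$. While some $\theta$ has $R_\theta(F)>\epsilon$, perform a *step*: add $\delta$ to $w(\theta)$, give the *credit* $\delta R_\theta(x)$ to each $x\in F$, and recompute $F$.

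Claim (ii) follows from (2) and (3). We prove that (iii) holds after any finite number of steps. Then every stage ends, and (i) follows because a string with $M(x)>B(x)$ in the limit has $M_s(x)>B(x)$ at all late stages.

*Credits.* Stop after finitely many steps, with $|w|\ge2$. The total credit is at least $\epsilon(|w|-1)\ge\epsilon|w|/2$. Since each $F$ is prefix-free, at every moment
$$\text{the total credit given to extensions of }x\text{ is at most }R_w(x). \tag{4}$$

Label a credit given to $x\in v$ by $(v,a)$, where $a$ is the power of two with $a\le\beta_v<2a$ just before the step. Let $F_{v,a}$ consist of the minimal strings that received a credit with this label. For $x\in F_{v,a}$, let $c_{v,a}(x)$ be the total credit with this label given to extensions of $x$.

Consider the last step that uses the label. At that step $q_v<a$, and all strings of $F_{v,a}$ satisfy $M_s>aP_v$. A step at most doubles $w[v]$, so $w[v]<4a$ just after it. By (2) and (4),
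$$P_v(F_{v,a})\le1/f,\qquad c_{v,a}(x)\le8aP_v(x)\le8M(x). \tag{5}$$

In particular, the label carries a total credit of at most $8a/f$. Delete the labels with $a\le\beta_v/N^3$, where $\beta_v$ is now the final value. By (2) and (3), the deleted credit is at most
$$\frac{16}{fN^3}\cdot2J(8f+|w|)\le\frac{288|w|}{N}\le\frac{\epsilon|w|}4.$$
There remain $O(\log N)$ labels per cell, with total credit $S\ge\epsilon|w|/4$.

*Second moment.* Complete $M$ to a probability measure $\bar M\ge M$. Summing over the remaining labels, define
$$G(\boldsymbol x):=\sum_{(v,a)}\ \sum_{x\in F_{v,a}}\frac{c_{v,a}(x)}{\bar M(x)}\,\mathbf 1\{x\text{ is a prefix of }\boldsymbol x\}.$$
Under $\bar M$ we have $\mathbf EG=S$. In $G^2$, only pairs of comparable strings contribute. Fix the shorter string of a pair and sum over the longer one using (4). Together with (5) and (2), this gives
$$S^2\le\mathbf EG^2\le2\sum_{(v,a)}\sum_{x\in F_{v,a}}\frac{c_{v,a}(x)}{\bar M(x)}R_w(x)\le16\sum_{(v,a)}R_w(F_{v,a})\le\frac{32}f\sum_{(v,a)}w[v].$$
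The last expression is $O(J|w|\log N/f)$. Since $S\ge\epsilon|w|/4$, claim (iii) follows. $\square$

For $J$ close to $N$, the masses $|w|$ and $8f$ balance at $f=\sqrt N$. The next proposition will show that this exponent cannot be improved.

Fix $k\ge12$ and consider the tree of words over $\{0,1,\dots,k^2\}$ of length at most $2k^2$. A *token* of type $i\in\{1,\dots,k\}$ has value $r_i:=3k^{-2(k-i)}$. It is placed at a node and may later be moved repeatedly from its position to a child.

**Proposition 2.** *Let $V$ be a semimeasure on the tree. Suppose that a set of pairs $(\tau,i)$, called alarms, is enumerated, and that each alarm satisfies $V(\tau)\ge r_i$. An algorithm that sees only $k$ and this enumeration can place and move tokens so that:*

*(i) their total value is at most 11;*

*(ii) there are nodes $\tau_k,\dots,\tau_1$, each a proper extension of the previous one, such that a token of type $i$ rests at $\tau_i$ and $(\tau_i,i)$ is never an alarm.*

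*Proof.* The procedure $S_i(\sigma)$ places a token of type $i$ at $\sigma$ and plays at most $2k$ rounds. In a round with the token at $\tau$, it calls $S_{i-1}(\tau1),S_{i-1}(\tau2),\dots$ in turn, until the numbers returned in this round sum to at least $r_i/2$. The round is then finished, and the next one is played with the token at $\tau0$. For $i=1$ there are no calls, and the procedure only waits.

Meanwhile, every active procedure watches the alarms. There are two ways to return.

(a) If $(\tau,i)$ is found to be an alarm for the current position $\tau$, abort the running call. Return $r_i$ plus the sum from the finished rounds.

(b) If $2k$ rounds are finished, return their sum.

The *cost* of a call is the total value of the tokens placed by it and its subcalls. We claim that the cost of $S_i(\sigma)$ never exceeds $12kr_i$, and that if it returns $a$, then
$$r_i\le a\le2kr_i,\qquad V(\sigma)\ge a,\qquad\text{cost}\le(4+i/k)a. \tag{6}$$

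This is clear for $i=1$. Assume it for $i-1$ and put $e:=4+(i-1)/k$. A round makes at most $k^2$ calls, and its sum is at most $r_i/2+2kr_{i-1}\le r_i$. This gives the bounds on $a$. The summands of $a$ are lower bounds on $V$ at pairwise incomparable nodes, so $V(\sigma)\ge a$.

A running or aborted call costs at most $12kr_{i-1}\le r_i$. Hence the cost is always at most $r_i+10kr_i+r_i\le12kr_i$. In case (a), the cost is at most
$$r_i+e(a-r_i)+er_i/2+r_i\le ea,$$
because $e\ge4$. In case (b) we have $a\ge kr_i$, so the cost is at most $r_i+ea\le(e+1/k)a$. This proves the claim.

Run $S_k$ at the root. It stays within depth $2k^2$. Since $r_k=3$ and $V\le1$, it neither receives an alarm nor finishes its first round. Its cost is therefore at most $3+5+3=11$.

Only finitely many calls are made. Thus a call of type $i>1$ that stays active forever has a subcall that stays active forever. The final positions of the tokens of these calls are the required nodes. $\square$

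## 4 The Exact Rates for Exponential Families

*Example 1 (an exponential family).* Let $d\ge1$, and let $p:\mathbb X\to(0,\infty)$ and $T:\mathbb X\to\mathbb R^d$ take rational values, with $T(\mathbb X)$ not contained in an affine hyperplane. Write $T(x^n):=\sum_iT(x_i)$. For $\theta\in\Theta=\mathbb R^d$, put
$$P_\theta(x^n):=\exp\big(\langle\theta,T(x^n)\rangle-n\psi(\theta)\big)\prod_{i=1}^np(x_i),$$
where $\psi$ normalizes. This covers the Bernoulli, multinomial and log-linear models. The mixture $Y_*$ is taken over rational parameters.

**Theorem 2.** *Consider the model of Example 1.*

*(i) There is an effective Bayesian compressor $B$ such that, for every $\theta$ and $P_\theta$-almost surely,*
$$L_B(x^n)\le\tfrac12\log\log n+O(\log\log\log n).$$

*(ii) For every $\theta$ and $P_\theta$-almost surely,*
$$L_{Y_*}(x^n)\le\log\log n+O(\log\log\log n).$$

*(iii) For every effective Bayesian compressor $B$ there is a comeager set of parameters $\theta$ at which, $P_\theta$-almost surely,*
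$$\limsup_{n\to\infty}\frac{L_B(x^n)}{\log\log n}\ge\frac12.$$

*(iv) If $B$ is sampled, then (iii) holds with $1$ in place of $\frac12$.*

We use the following identity throughout. For $x$ of length $n$ and $y,\theta\in\Theta$, put $\zeta_y(x):=(T(x)-n\nabla\psi(y))/\sqrt n$ and $h:=\sqrt n(\theta-y)$. Then
$$\ln\frac{P_\theta(x)}{P_y(x)}=\langle h,\zeta_y(x)\rangle-n\Delta, \tag{7}$$
where $\Delta:=\psi(\theta)-\psi(y)-\langle\theta-y,\nabla\psi(y)\rangle$. The left side is concave in $\theta$. On a bounded box, the Hessian of $\psi$ has computable positive upper and lower bounds, so $c|h|^2\le n\Delta\le C|h|^2$ there.

*Proof of Theorem 2 (i) and (ii).* Fix $b\in\mathbb N$ and a large power of two $N$, and put $\Lambda:=\log N$. We construct a cell system for the lengths $2^{N/2}\le n\le2^N$.

Let $\Gamma$ be the grid of mesh $2^{-2N}$ in $[-b-1,b+1]^d$. Let $R_\theta$ be the restriction of $P_\theta$ to the event that $|\zeta_\theta(x^n)|\le\Lambda$ at all these lengths. Hoeffding's maximal inequality [15], applied on dyadic ranges of $n$, bounds the missing mass by $O(Ne^{-c\Lambda^2})=o(1/N)$.

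Split the lengths into $O(N\Lambda^3)$ intervals $I$ with $\max I\le(1+\Lambda^{-3})\min I$. For each $I$, tile $\mathbb R^d$ by half-open rational cubes whose side is within a factor 2 of $\Lambda^{-2}(\min I)^{-1/2}$. Each cube that contains $\nabla\psi(g)$ for some $g\in\Gamma$ defines a cell, with reference measure $P_g$. The cell consists of the strings $x$ of length $n\in I$ with $T(x)/n$ in the cube.

Each $R_\theta$ charges $O(\Lambda^{3d})$ cells per interval, so we may take $J:=N\Lambda^{3d+4}$. If it charges a cell with reference $P_g$, then in (7) with $y=g$ we have $|h|=O(\Lambda)$ and $|\zeta_g|=O(\Lambda^{-2})$ on the cell. The linear term is $O(1/\Lambda)$, while $n\Delta\ge0$ varies by $O(1/\Lambda)$. This gives Definition 3(iii).

Moreover, $\nabla\psi$ is a diffeomorphism onto its image, and the grid is much finer than the cubes. Hence, for $\theta\in\Gamma\cap[-b,b]^d$, every string of the lengths considered that is charged by $R_\theta$ lies in a cell.

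All these estimates have slack. We may therefore replace the vectors $\nabla\psi(g)$ and the letter probabilities by rational approximations, changing the measures by a factor $1+o(1/N)$ up to length $2^N$. The system is then computable from $b$ and $N$, for all $N$ above a computable threshold $N_0(b)$.

Let $B_{b,N}$ be given by Proposition 1. Up to length $2^N$, any $P_\theta$ with $\theta\in[-b,b]^d$ is within total variation $O(2^{-N})$ of the measure at a nearest grid point. Thus
$$P_\theta\{\exists n\in[2^{N/2},2^N]:M(x^n)>B_{b,N}(x^n)\}\le\Lambda^{-2}+O(1/N).$$
These bounds are summable over powers of two. By the Borel–Cantelli lemma, almost surely only finitely many of the events occur.

For (i), take $f=\lceil\sqrt N\rceil$. The enumerable function
$$\sum_{b,N}b^{-2}N^{-1/2}\Lambda^{-3d-11}B_{b,N}$$
is dominated by a mixture of finite mass. After scaling by a constant, Lemma 1 turns it into an effective Bayesian compressor. Since $\log N=\log\log n+O(1)$ on the range considered, (i) follows.

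For (ii), take $f=1$, with weights $w_{b,N}$. The function $\sum_{b,N}b^{-2}N^{-1}\Lambda^{-3d-11}w_{b,N}$ on rational parameters is enumerable and summable. It is therefore dominated, up to a constant factor, by the weights of $Y_*$. $\square$

For the lower bounds, fix a rational ball $O_0$ and a large power of two $k$. Asymptotic notation now refers to $k\to\infty$. Put
$$z:=(\ln k)^{1/4},\qquad H:=\big\lceil\exp\big((\ln k)^{4/5}\big)\big\rceil=k^{o(1)}.$$

A *ball of generation* $j\ge1$ is an open ball $O\subset O_0$ with a rational center $y$ and radius $k^{-8j}$. Its sample size is $n:=k^{16j+2}$, so that $O=\{|h|<k\}$. Its *core* is $\{|h|<1/k\}$. Any rational ball of the size of the core contains $k^5$ disjoint balls of generation $j+1$.

A string $x$ of length $n$ is *central* for $O$ if $|\zeta_y(x)|<z$. This property is recursively enumerable. We write $\varphi_x(\theta):=P_\theta(x)/P_y(x)$.

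**Lemma 3.** *Let $x,x'$ be central for $O$, and let $k$ be large.*

*(i) We have $\varphi_x\le H$ everywhere, $\varphi_x\le\exp(-k^{3/2})$ outside $O$, and $\varphi_x\ge1/2$ on the core.*

*(ii) If $\varphi_x(\theta)\ge1/(20k)$, then $\varphi_{x'}(\theta)\ge\varphi_x(\theta)/H$, and changing $h$ by at most $1/k$ changes $\varphi_x(\theta)$ by a factor $1+o(1)$.*

*(iii) For $\theta$ in the core, $x^n$ is central with $P_\theta$-probability $1-o(1)$, uniformly, even given the first $k^3$ symbols.*

*Proof.* For $|h|\le k$, identity (7) gives
$$-z|h|-C|h|^2\le\ln\varphi_x\le z|h|-c|h|^2.$$
Concavity along rays extends the upper bound at $|h|=k$ to all $|h|\ge k$. This proves (i).

In (ii), it follows that $|h|=O(\sqrt{\ln k})$. The logarithms of $\varphi_x$ and $\varphi_{x'}$ differ by at most $2z|h|\le\ln H$, and the gradient of $\ln\varphi_x$ in $h$ is $O(z+|h|)$.

In (iii), we have $\zeta_y=\zeta_\theta+O(1/k)$, and the first $k^3$ symbols contribute $o(1)$. Chebyshev's inequality bounds the failure probability by $O(z^{-2})$. $\square$

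To obtain a lower bound with constant $\alpha$, it suffices to prove the following for every $O_0$.

> $(*)$ For all large $k$ there is a nonempty open set of $\theta\in O_0$ on which, with $P_\theta$-probability $1-o(1)$, some $n\ge k$ satisfies $L_B(x^n)\ge(\alpha-o(1))\log\log n$.

Indeed, for each $j$, the parameters with
$$P_\theta\{\exists n\ge j:L_B(x^n)\ge(\alpha-1/j)\log\log n\}\ge1-2^{-j}$$
then contain a dense open set. On the intersection of these sets, the Borel–Cantelli lemma gives the claim.

*Proof of Theorem 2 (iii).* Let $B\le Y_V$. Assign to each node $\tau$ of the tree of Proposition 2 a ball $O_\tau$ of generation $|\tau|+1$, with center $y_\tau$. Choose the balls of its children to be disjoint and contained in its core. Then $\tau\mapsto V(O_\tau)$ is a semimeasure on the tree.

Declare $(\tau,i)$ an alarm if some $x$ central for $O_\tau$ has
$$B(x)>2Hr_iP_{y_\tau}(x).$$
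The alarms are recursively enumerable. By Lemma 3(i), an alarm implies $2Hr_i<HV(O_\tau)+\exp(-k^{3/2})$, and hence $V(O_\tau)\ge r_i$. We may thus run the algorithm of Proposition 2.

Let $\chi\in\{1,\dots,k\}$ be the number of occurrences of a fixed letter among the first $k^3$ symbols, taken modulo $k$. On $O_0$, the probability of this letter is bounded away from 0 and 1. The nontrivial Fourier coefficients of the law of $\chi$ therefore have modulus at most $(1-c/k^2)^{k^3}\le e^{-ck}$. Thus $P_\theta(\chi=i)\le2/k$.

Whenever a token of type $i$ stands at $\tau$, *request* the value $r_iP_{y_\tau}(x)$ at every $x$ that is central for $O_\tau$ and has $\chi=i$. Let $u(x)$ be the largest value requested at $x$, or zero if there is none.

If the last position of a token has center $y$, then $y$ lies in the cores of all its positions. By Lemma 3(i), all requests of this token are dominated by the single measure $2r_iP_y(\,\cdot\,\cap\{\chi=i\})$, of mass at most $4r_i/k$. So $u$ is dominated by a measure of mass at most $44/k$. The construction is specified by $O_0$ and $\log k$, and Lemma 1 yields
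$$M\ge k^{1-o(1)}u.$$

Take $\theta$ in the core of $O_{\tau_1}$. It lies in the cores of all the $O_{\tau_i}$. Condition on the first $k^3$ symbols, and let $i$ be the resulting value of $\chi$. By Lemma 3(iii), with probability $1-o(1)$ the data have a prefix $x$ central for $O_{\tau_i}$. Since $(\tau_i,i)$ is never an alarm,
$$B(x)\le2Hr_iP_{y_{\tau_i}}(x)\le2Hu(x).$$
Thus $L_B(x)\ge(1-o(1))\log k$. The length $n$ of $x$ is at most $k^{O(k^2)}$, so $\log\log n\le(2+o(1))\log k$. This is $(*)$ with $\alpha=\frac12$. $\square$

A sampling machine has a further weakness: once it confines the parameter to a set, it cannot leave that set. We exploit this by continuing the game just outside the region to which the machine has committed its mass.

*Proof of Theorem 2 (iv).* Put $\eta:=1/(6H^2)$, $s_k:=2/(k\eta)$ and $s_{i-1}:=s_i/k^2$. For a central $x$, let
$$\pi_x(t):=\Pr\Big\{\min_{\theta\in Z}\varphi_x(\theta)>t\Big\},$$
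where runs that print nothing are excluded. These numbers are uniformly enumerable. Let $\mathcal T$ be the set of numbers $2^j/(4k)\le H$ with integer $j\ge0$. It has $O(\log k)$ elements.

We define procedures $A_i(O)$ for $0\le i\le k$. If $A_i(O)$ ends, it returns a finitely supported measure $\nu$ on $O$ such that $Y_\nu$ dominates every request made during the call, and
$$s_i\le|\nu|\le k^2s_i,\qquad\Pr\{Z\subset O\}\ge i\eta|\nu|. \tag{8}$$

The procedure $A_0(O)$ returns mass $s_0$ at the center $y$ of $O$. For $i\ge1$, the procedure requests $s_iP_y(x)$ at all central $x$. It then waits until it finds a central $x$ for which one of the following holds:

(a) $\pi_x(s_i/4)>ks_i$;

(b) $t\,\pi_x(t)>s_i/H$ for some $t\in\mathcal T$.

In case (a), it returns mass $s_i$ at $y$. Since $s_i/4>\exp(-k^{3/2})$, Lemma 3(i) gives $\Pr\{Z\subset O\}>ks_i$, which implies (8).

In case (b), put $E:=\{\theta:\varphi_x(\theta)>t\}$. This is a nonempty subset of $O$. By continuity, we can find a rational $y'$ with $t/4<\varphi_x(y')<t/2$. Let $O'$ be the ball around $y'$ of the size of the core. By Lemma 3, we have $O'\subset O\setminus E$ and
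$$\varphi_{x'}\ge t/(5H)\quad\text{on }O'\text{, for all central }x'. \tag{9}$$

Call $A_{i-1}$ on disjoint balls of the next generation inside $O'$, until the sum $\nu$ of the returned measures has $|\nu|\ge5Hs_i/t$. Return $\nu$. By (9), $Y_\nu$ dominates the request made at $O$.

Each subcall returns a mass between $s_i/k^2$ and $s_i$. Hence
$$s_i\le|\nu|\le6Hs_i/t\le k^2s_i,$$
and at most $k^4$ subcalls are needed. The set $E$ and the balls of the subcalls are pairwise disjoint, and $Z$ is nonempty. Therefore
$$\Pr\{Z\subset O\}\ge\pi_x(t)+(i-1)\eta|\nu|\ge i\eta|\nu|,$$
because $\pi_x(t)>s_i/(Ht)\ge|\nu|/(6H^2)$. This proves (8).

Run $A_k$ on a ball of generation 1. It cannot end, since $k\eta s_k=2$. So some call $A_i(O)$ waits forever. For every $x$ central for this $O$, split the range of $\min_Z\varphi_x$ at $s_i/4$ and at the points of $\mathcal T$. As (a) and (b) both fail,
$$\frac{B(x)}{P_y(x)}\le\frac{s_i}4+\frac{\pi_x(s_i/4)}{4k}+\sum_{t\in\mathcal T}2t\,\pi_x(t)\le s_i.$$
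Thus $B(x)\le u(x)$, where $u$ again denotes the largest requested value.

It remains to dominate $u$. By (8), the finished subcalls of $A_k$ returned a total mass of at most $1/((k-1)\eta)\le s_k$. The finished subcalls of an unfinished $A_j$ with $j<k$ returned at most $k^2s_j=s_{j+1}$. Add mass $s_j$ at the center of each unfinished $A_j$. The resulting mixture dominates $u$ and has mass at most $5s_k=k^{-1+o(1)}$.

Lemma 1 now gives $L_B(x)\ge(1-o(1))\log k$ for all strings central for $O$. Their length is $n\le k^{O(k)}$. By Lemma 3(iii), the core of $O$ satisfies $(*)$ with $\alpha=1$. $\square$

*Remark:* In the last proof the length $n$ does not depend on the data, and $L_B$ is bounded below. Hence (iv) also holds for the expected loss $\mathbf E_\theta L_B(x^n)$.

## 5 A Nonparametric Example

In an exponential family, $n$ observations reveal a number of digits of the parameter proportional to $\log n$. The loss in Theorem 2(i) is half the logarithm of that number. The same rule governs a model that reveals $n$ digits.

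*Example 2 (the parameter with noise attached).* Let $\theta\in\{0,1\}^{\mathbb N}$ and $x_i:=(\theta_i,\xi_i)$, where the $\xi_i$ are independent fair bits.

Without the noise, this is Example 2 of [1], in which $M$ itself is an effective Bayesian compressor. One might expect irrelevant noise to change nothing. Write $KM:=-\log M$ for a priori complexity over the appropriate alphabet, and put
$$D_n:=KM(\theta^n)+n-KM(x^n).$$

**Theorem 3.** *For every $\theta$, almost surely $D_n\le\frac12\log n+O(\log\log n)$. For a comeager set of $\theta$, almost surely*
$$\limsup_{n\to\infty}\frac{D_n}{\log n}=\frac12.$$

*Proof.* If $B\le Y_V$ is enumerable, then $\sigma\mapsto2^{|\sigma|}\max_\xi B(\sigma,\xi)$ is enumerable and dominated by $V$. By Lemma 1, $B(x^n)=O(M(\theta^n)2^{-n})$. So $D_n\le L_B(x^n)+O(1)$ for every effective Bayesian compressor $B$.

For the upper bound, let $\Gamma$ consist of the words of length $N$ padded with zeros, and put $R_\theta:=P_\theta$. Each word $\sigma$ with $N/2\le|\sigma|\le N$ defines the cell of strings whose first component is $\sigma$. This is an $(N,N)$-cell system with $\kappa=1$. Apply Proposition 1 with $f=\lceil\sqrt N\rceil$. Sum the resulting functions over powers of two with weights $N^{-1/2}(\log N)^{-7}$, and conclude by the Borel–Cantelli lemma as in Theorem 2(i).

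For the lower bound, fix a binary word and pad it to length $k$, a large power of two. Encode each node $\tau$ of the tree of Proposition 2 as an extension $\bar\tau$ of this word, using $3\log k$ bits per letter. Declare $(\tau,i)$ an alarm when $M(\bar\tau)>r_i$.

A token of type $i$ at $\tau$ requests $r_i2^{-|\bar\tau|}$ at each string whose first component is $\bar\tau$ and whose first $\log k$ noise bits encode $i$. The requests of one token are dominated by a measure of mass $r_i/k$. By Lemma 1, $M$ exceeds every request by a factor $k^{1-o(1)}$.

Let $\theta$ extend $\bar\tau_1$, and let the noise begin with the code of $i$. At $n=|\bar\tau_i|$ we have $M(\theta^n)\le r_i$ and $M(x^n)\ge k^{1-o(1)}r_i2^{-n}$. Since $k\le n=O(k^2\log k)$, this gives $D_n\ge(\frac12-o(1))\log n$. The initial word was arbitrary, so the category argument following $(*)$ completes the proof. $\square$

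Adjusting the prior to the complexity of the parameter thus succeeds completely against prefix codes. Against the universal semimeasure, priors that are optimal at every parameter exist, but in Examples 1 and 2 no effective Bayesian code attains their performance. In both cases the least worst-case loss is, to first order, half the logarithm of the number of digits that the data reveal.

## References

1. Dębowski, Ł.: Computable Bayesian compression for uniformly discretizable statistical models. In: Algorithmic Learning Theory, LNCS 5809, 53–67 (2009)
2. Vovk, V.G., V'yugin, V.V.: On the empirical validity of the Bayesian method. J. Roy. Statist. Soc. B 55, 253–266 (1993)
3. Takahashi, H.: On a definition of random sequences with respect to conditional probability. Inform. Comput. 206, 1375–1382 (2008)
4. Dębowski, Ł.: The redundancy of a computable code on a noncomputable distribution. arXiv:0901.2321 (2009)
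5. Levin, L.A.: Uniform tests of randomness. Soviet Math. Dokl. 17, 337–340 (1976)
6. Gács, P.: Uniform test of algorithmic randomness over a general space. Theor. Comput. Sci. 341, 91–137 (2005)
7. Day, A.R., Miller, J.S.: Randomness for non-computable measures. Trans. Amer. Math. Soc. 365, 3575–3591 (2013)
8. Ryabko, D.: Finite-time optimality of Bayesian predictors. arXiv:1812.08292 (2018)
9. Vereshchagin, N.K., Vitányi, P.M.B.: Rate distortion and denoising of individual data using Kolmogorov complexity. IEEE Trans. Inform. Theor. 56, 3438–3454 (2010)
10. Gács, P.: On the relation between descriptional complexity and algorithmic probability. Theor. Comput. Sci. 22, 71–93 (1983)
11. Day, A.R.: Increasing the gap between descriptional complexity and algorithmic probability. Trans. Amer. Math. Soc. 363, 5577–5604 (2011)
12. Andreev, M., Kumok, A.: The sum $2^{KM(x)-K(x)}$ over all prefixes $x$ of some binary sequence can be infinite. Theory Comput. Syst. 58, 424–440 (2016)
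13. Li, M., Vitányi, P.M.B.: An Introduction to Kolmogorov Complexity and Its Applications, 2nd edn. Springer (1997)
14. Fan, K.: A minimax inequality and applications. In: Inequalities III, 103–113. Academic Press (1972)
15. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30 (1963)
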